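# Sharp Scaling Laws for Orientation Offsets in a Second Order EBSD Registration Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Registration models for electron backscatter diffraction (EBSD) rotate the image values by the polar factor of the Jacobian of the transformation. Gräf et al. proved that minimizers exist if the total variation of the Jacobian is penalized with a weight $\alpha$ and changes of area with a weight $\beta$. We determine how cheaply this model can hide an in-plane offset of the measured orientations by spurious deformations. For Lipschitz images that are nondegenerate on some disk and differ only by a constant offset $\delta$, we compute the minimal energy up to constant factors for all $\alpha,\beta,\delta$. There are five regimes. For fixed $\beta>0$, the law reads $\min\{\delta,\alpha^{1/3}\delta^{5/6}\}$, and the Jacobians of all minimizers blow up as $\alpha/\sqrt\delta\to0$, however small the offset is. Under the same nondegeneracy, the exponent $1/3$ persists for area-preserving $C^2$ transformations and nonvanishing Lipschitz offsets. The upper bounds use vortices on an Apollonian packing. The lower bounds follow from an interpolation estimate for orientation-preserving maps.

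## 1 Introduction

If the values of an image carry directional information, a spatial transformation has to act on these values as well. A common choice, going back to diffusion tensor imaging [2], is to rotate them by the polar factor of the Jacobian. Existence results are available for the registration of diffusion tensor images [12] and, without reorientation, for models from nonlinear elasticity [4].

For EBSD images, whose values are crystal orientations, such a data term was introduced by Gräf, Neumayer, Hielscher, Steidl, Liesegang and Beck [10]. Since it is not quasiconvex, one of their models includes the regularizer $\alpha\,\mathrm{TV}(\nabla\varphi)$, and then a minimizer exists for every $\alpha>0$ [10, Thm. 3.5]. This $\mathrm{TV}^2$-model is the one they apply to measured data. Their theorem leaves open how much control remains for small $\alpha$.

Some loss has to be expected. Building on a theorem of Alberti [1], Goldstein, Grochulska and Hajłasz [9, Thm. 1.2] showed that the Jacobian of a diffeomorphism can be prescribed outside a set of small measure, subject only to a sign and a volume condition. Hence a transformation can imitate rotations that never took place. That result is qualitative. We determine the price of the imitation by matching upper and lower energy bounds, in the tradition of Kohn and Müller [15], see also [17]. We know of no earlier bounds of this kind for the model.

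We consider data with an offset $\delta$ in the rotation about the surface normal, as produced by a misaligned reference frame. The images are Lipschitz. For the lower bounds, they must also determine position and in-plane angle on some disk, see (9). Our results are as follows.

- If the true transformation is the identity and $\delta$ is constant, we find the order of the minimal energy for all values of the parameters (Theorem 3.2).
- In this setting, for fixed $\beta>0$ and $\alpha\le c\sqrt\delta$, every minimizer satisfies $\mathrm{TV}(\nabla\varphi)\simeq\alpha^{-2/3}\delta^{5/6}$ and $\|\nabla\varphi\|_\infty\ge c(\delta/\alpha^2)^{1/6}$ (Corollary 3.3). The first formula is the exact rate at which the bound behind [10, Thm. 3.5] degenerates. The second shows that choosing $\alpha$ proportional to the data error produces unbounded strains.
- For area-preserving $C^2$ transformations and Lipschitz offsets, the minimal energy is $O(\alpha^{1/3})$. This is sharp as soon as the offset is nonzero somewhere in the nondegenerate region (Theorem 3.4).

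A heuristic computation explains the main exponents. On a disk of radius $\ell$, a vortex with mean displacement $\delta\ell$ has polar angle exactly $\delta$ outside a core of radius about $\sqrt\delta\,\ell$. The core is rotated rigidly and joined to the vortex by a shear layer of relative width $t$. The energy per unit area is about
$$\delta\ell+t\delta+\frac{\alpha\sqrt\delta}{t\ell},$$
and balancing the terms gives $\alpha^{1/3}\delta^{5/6}$. For small $\beta$, it pays to shrink the core and let the transformation inflate it, which creates three further regimes. The main work is to show that no transformation does better.

Section 2 collects the tools, and Section 3 states the model and the results. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Conclusions follow in Section 6. The local estimate behind the lower bounds is proved in Appendix A.

## 2 Preliminaries

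We write $Q_r:=(-r,r)^2$, $B_r(x)$ for open disks, $|\cdot|$ for the Euclidean and Frobenius norms, and $\mathbf 1$ for the identity matrix. The convex cone of symmetric positive semi-definite $2\times2$ matrices is $\mathcal K$. Angles belong to $\mathbb T:=\mathbb R/2\pi\mathbb Z$, and $|\theta|\in[0,\pi]$ is the distance to $0$. Both the planar rotation by $\theta$ and the corresponding rotation of $\mathbb R^3$ about $e_3$ are denoted by $R_\theta$. Positive constants $c,C$ may change from line to line, and $X\simeq Y$ means $cY\le X\le CY$.

A matrix $F$ with $\det F>0$ has a unique polar decomposition $F=R_{\theta(F)}V$ with $V\in\mathcal K$. It satisfies
$$\theta(R_sFR_t)=s+\theta(F)+t,\qquad F_{11}+F_{22}+\mathrm i(F_{21}-F_{12})=\mathrm e^{\mathrm i\theta(F)}\operatorname{tr}V,\tag{1}$$
$$\operatorname{dist}(F,\mathcal K)\le|F-V|\le|\theta(F)||F|,\qquad |F|\le\operatorname{tr}V\le\operatorname{tr}F+\sqrt2\,|\theta(F)||F|.\tag{2}$$

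The space $\mathrm{BV}^2$ consists of the $W^{1,1}$ maps whose gradient has finite total variation $\mathrm{TV}$. In the plane, such maps are continuous [7]. For $u\in\mathrm{BV}^2(Q_4,\mathbb R^2)$ and $x\in Q_2$, we have
$$\|\nabla u\|_{L^2(Q_4)}+\int_{B_1(x)}\frac{|\nabla u(y)|}{|y-x|}\,\mathrm dy\le C\big(\|u\|_{L^1(Q_4)}+\mathrm{TV}(\nabla u)\big).\tag{3}$$
Indeed, the right-hand side bounds the BV norm of $\nabla u$ by [10, Lem. 3.4]. The first term is then controlled by the Sobolev embedding. The second is controlled by integrating by parts with a cutoff and $\operatorname{div}(y/|y|)=1/|y|$.

Further, let $S\subset Q_4$ be a square of any orientation, and let $L_t$ be its sections parallel to one side, parametrized by their height. On a segment, a BV function is bounded by the mean of its modulus plus its variation. Hence slicing [3, Sec. 3.11] gives
$$\int\|\nabla u\|_{L^\infty(L_t)}\,\mathrm dt\le\|\nabla u\|_{L^2(S)}+\mathrm{TV}(\nabla u).\tag{4}$$

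We need two maximum principles. The first is the classical one of Vodop'yanov and Gol'dshtein [18].

**Lemma 2.1.** *Let $U$ be a disk or a rectangle. Near $\overline U$, let $\psi$ be continuous and of class $W^{1,2}$, with $\det\nabla\psi>0$ a.e.*

i) *We have $\operatorname{diam}\psi(\overline U)=\operatorname{diam}\psi(\partial U)$.*

ii) *If $U$ is an axis-parallel rectangle, $\psi_1<\lambda$ on its horizontal sides and $\psi_2<\lambda$ on its vertical sides, then $\min\{\psi_1,\psi_2\}\le\lambda$ in $U$.*

*Proof.* Let $v$ be of class $W^{1,2}$ near $\overline U$. Suppose that every point of $\partial U$ has a neighborhood on which $v_1$ or $v_2$ vanishes identically. Fine mollifications of $v$ have the same property, and they satisfy $\int_U\det\nabla v=\int_{\partial U}v_1\,\mathrm dv_2=0$. Hence $\int_U\det\nabla v=0$ for $v$ itself.

For ii), take $v=((\psi_1-\lambda)_+,(\psi_2-\lambda)_+)$. Then $\det\nabla\psi$ has integral zero over the open set $U\cap\{\psi_1>\lambda,\psi_2>\lambda\}$, so this set is empty.

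For i), the choice $v=((\psi_1-\lambda)_+,\psi_2)$ with $\lambda>\max_{\partial U}\psi_1$ shows that $\psi_1$ attains its maximum on $\partial U$. Rotating the target, we see that $\psi(\overline U)$ lies in the convex hull of $\psi(\partial U)$. ∎

The Apollonian packing of the gap between three mutually tangent disks arises by repeatedly inscribing a disk into each remaining gap.

**Theorem 2.2** ([14], [5], see also [6]). *The Apollonian packing covers the gap up to a null set. Its radii $b_n$ satisfy $\sum_nb_n^p<\infty$ for every $p>1.314534$.*

Fill all gaps of the hexagonal packing of unit disks in this way, and scale the result by $\ell\in(0,1]$. For a bounded Lipschitz domain $\Omega$, let $\mathcal P_\ell$ consist of those disks whose closure lies in $\Omega$. Almost every other point of $\Omega$ is within $2\ell$ of $\partial\Omega$. Writing $b\le\ell$ for the radius of a disk, we obtain
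$$\Big|\Omega\setminus\bigcup\mathcal P_\ell\Big|\le C\ell,\qquad\sum_{\mathcal P_\ell}b^p\le C\ell^{p-2}\quad\text{for }p\ge1.32.\tag{5}$$

## 3 Scaling Laws for the Registration Model

### 3.1 Model and Data

Let $\Omega,\Omega_1\subset\mathbb R^2$ be bounded Lipschitz domains, and let $\mathcal S\subset\mathrm{SO}(3)$ be a finite group. The images $I_1$ on $\overline\Omega$ and $I_2$ on $\overline\Omega_1$ take values in $\mathrm{SO}(3)/\mathcal S$. This space carries the left-invariant metric
$$d([G],[G']):=\min_{S\in\mathcal S}d_{\mathrm{SO}(3)}(GS,G'),$$
where $d_{\mathrm{SO}(3)}(G,G')$ is $\sqrt2$ times the rotation angle of $G^{\mathrm T}G'$.

We call $\varphi\in\mathrm{BV}^2(\Omega,\mathbb R^2)$ *admissible* if $\varphi(\Omega)\subset\overline\Omega_1$ and $\det\nabla\varphi>0$ a.e. With $f(t):=t+t^{-1}-2$, set
$$E(\varphi):=\int_\Omega d\big(R_{\theta(\nabla\varphi)}I_1,I_2\circ\varphi\big)\,\mathrm dx+\alpha\,\mathrm{TV}(\nabla\varphi)+\beta\int_\Omega f(\det\nabla\varphi)\,\mathrm dx,\tag{6}$$
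and let $\mathcal E$ be the infimum over all admissible $\varphi$. For $0<\beta<\infty$, this is the functional of [10, Sec. 3.3] minus the constant $2\beta|\Omega|$, and the infimum is attained. With the convention $0\cdot\infty=0$, we also allow $\beta=0$ and the incompressible case $\beta=\infty$.

Throughout, $I_2$ is Lipschitz. The image $I_1$ is generated by a true transformation $\varphi_0$ and an offset $\delta\colon\overline\Omega\to\mathbb T$ through
$$I_2\circ\varphi_0=R_\gamma I_1,\qquad\gamma:=\theta(\nabla\varphi_0)+\delta.\tag{7}$$
Exact data correspond to $\delta=0$. The integrand of the data term satisfies
$$d\big(R_{\theta(\nabla\varphi)-\gamma}\,I_2\circ\varphi_0,\,I_2\circ\varphi\big)\le C\big(|\theta(\nabla\varphi)-\gamma|+|\varphi-\varphi_0|\big).\tag{8}$$

We call $I_2$ *nondegenerate* on an open disk $B\subset\Omega_1$ if
$$d\big(R_\theta I_2(x),I_2(y)\big)\ge c\,(|\theta|+|x-y|)\qquad\text{for all }x\in B,\ y\in\overline\Omega_1,\ \theta\in\mathbb T.\tag{9}$$
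In this case, (8) can be reversed wherever $\varphi_0\in B$.

**Remark 3.1.** For every $\mathcal S$ and $\Omega_1$, there are smooth images that are nondegenerate on all disks. Choose a small closed cap in $\mathbb S^2$ that is disjoint from its images under the nontrivial elements of $\mathcal S$. Let $n$ be a smooth bi-Lipschitz embedding of $\overline\Omega_1$ into the cap. Choose a smooth $G\colon\overline\Omega_1\to\mathrm{SO}(3)$ with $G^{\mathrm T}e_3=n$, and set $I_2:=[G]$. Then
$$d_{\mathrm{SO}(3)}(R_\theta G(x)S,G(y))\ge|S^{\mathrm T}n(x)-n(y)|.$$
For nontrivial $S$, the right-hand side is at least $c$. For trivial $S$, the left-hand side is at least $c|x-y|$ and also at least $\sqrt2|\theta|-C|x-y|$. These bounds imply (9).

### 3.2 Constant Offsets

Our main result concerns a specimen that has not been deformed at all.

**Theorem 3.2.** *Let $\Omega\subset\Omega_1$, and let $I_2$ be Lipschitz and nondegenerate on a disk $B\subset\Omega$. For a constant $\delta\in(0,\pi]$, let $I_1:=R_{-\delta}I_2$ on $\overline\Omega$. Then, for all $\alpha>0$ and $\beta\in[0,\infty]$,*
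$$\mathcal E\simeq\min\Big\{\delta,\ \ \alpha^{1/3}\delta^{5/6},\ \ \alpha^{1/3}\delta^{8/9}+\alpha^{2/7}\beta^{1/7}\delta^{6/7}+\alpha^{2/5}\delta^{4/5}\Lambda^{1/5}\Big\},$$
*where $\Lambda:=\log(3+\sqrt\delta/\alpha)$. The constants do not depend on $\alpha$, $\beta$ or $\delta$.*

All five terms are needed. As $\delta\to0$, they give the order of $\mathcal E$ for $(\alpha,\beta)=(1,1)$, $(\delta,1)$, $(\delta^2,0)$, $(\delta^2,\delta^{3/4})$ and $(\delta,0)$, respectively. In the proofs, we use the equivalent form
$$\mathcal E\simeq\delta\min\{1,a^{1/3},s_*\},\qquad a:=\frac{\alpha}{\sqrt\delta},\qquad s_*:=a^{1/3}\delta^{1/18}+a^{2/7}\beta^{1/7}+a^{2/5}\Lambda^{1/5}.\tag{10}$$

**Corollary 3.3.** *In the setting of Theorem 3.2, fix $\beta\in(0,\infty)$ and let the constants depend on $\beta$. Then $\mathcal E\simeq\min\{\delta,\alpha^{1/3}\delta^{5/6}\}$. Moreover, there is $c_1>0$ such that for $\alpha\le c_1\sqrt\delta$ every minimizer satisfies*
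$$\mathrm{TV}(\nabla\varphi)\simeq\alpha^{-2/3}\delta^{5/6},\qquad\|\nabla\varphi\|_\infty\ge c\,(\delta/\alpha^2)^{1/6}.$$
*If $\delta_n\to0$ and $\varphi_n$ is a minimizer for $(\alpha_n,\delta_n)$, then $\mathrm{TV}(\nabla\varphi_n)\to0$ if and only if $\delta_n^{5/4}/\alpha_n\to0$.*

*Proof.* We have $s_*\ge\beta^{1/7}a^{1/3}$ for $a\le1$ and $s_*\ge1$ for $a\ge1$. This gives the first claim. In particular,
$$\mathrm{TV}(\nabla\varphi)\le\mathcal E/\alpha\le C(\delta^{5/4}/\alpha)^{2/3}$$
for all $\alpha$.

Now regard $\mathcal E$ as a function of $\alpha$. Fix $\lambda>1$ so large that $\mathcal E(\lambda\alpha)\ge2\mathcal E(\alpha)$ whenever $\lambda\alpha\le\sqrt\delta$. Using $\varphi$ as a competitor for the weight $\lambda\alpha$, we get
$$2\mathcal E(\alpha)\le\mathcal E(\alpha)+(\lambda-1)\alpha\,\mathrm{TV}(\nabla\varphi).$$
This is the lower bound for $\mathrm{TV}(\nabla\varphi)$. The last claim follows as well, since $\alpha_n\le C\delta_n^{5/4}$ implies $\alpha_n\le c_1\sqrt{\delta_n}$ for large $n$.

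Finally, fix $0\le\zeta\in C_c^1(B)$ with integral one. Then
$$R_{-\delta}=\int\zeta R_{-\delta}\nabla\varphi\,\mathrm dx+R_{-\delta}\int(\varphi-\mathrm{Id})\otimes\nabla\zeta\,\mathrm dx,$$
while
$$\operatorname{dist}(R_{-\delta},\mathcal K)=\sqrt2\,\sin\min\{\delta,\pi/2\}\ge\delta/\pi.\tag{11}$$
By (2) and (9), we obtain $\delta\le C(\|\nabla\varphi\|_\infty+1)\mathcal E$. For small $c_1$, this gives the bound for $\|\nabla\varphi\|_\infty$. ∎

### 3.3 General Transformations

The exponent $1/3$ does not depend on the special form of the data.

**Theorem 3.4.** *Let $\varphi_0\in C^2(\mathbb R^2,\mathbb R^2)$ satisfy $\varphi_0(\overline\Omega)\subset\overline\Omega_1$ and $\det\nabla\varphi_0=1$ on $\overline\Omega$. Let $I_2$ and $\delta\colon\overline\Omega\to\mathbb T$ be Lipschitz, and let $I_1$ be given by (7). Then, uniformly for $\alpha\in(0,1]$ and $\beta\in[0,\infty]$, the following holds.*

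i) *We have $\mathcal E\le C\alpha^{1/3}$, where $C$ depends on $\delta$ only through its Lipschitz constant.*

ii) *If $I_2$ is nondegenerate on $B$ and some $x_*\in\Omega$ satisfies $\varphi_0(x_*)\in B$ and $\delta(x_*)\ne0$, then $\mathcal E\ge c\alpha^{1/3}$.*

## 4 Upper Bounds

Our building blocks are twist maps, which are classical in nonlinear elasticity, see, e.g., [16]. Rotating disks that fill the plane also appear as the space-filling bearings of [13].

Identify $\mathbb R^2$ with $\mathbb C$. Let $\psi(r\mathrm e^{\mathrm i\phi})=q(r)\mathrm e^{\mathrm i\phi}$, where $q=\varrho\,\mathrm e^{\mathrm ig}$ with $\varrho,\varrho'>0$. Then $2\partial_z\psi=(rq)'/r$, and with (1) we get
$$\theta(\nabla\psi)=\arg\,(rq)',\qquad\det\nabla\psi=\varrho\varrho'/r.\tag{12}$$

### 4.1 Rigidly Rotated Disks

*Proof of Theorem 3.4 i).* Let $\ell:=\alpha^{1/3}$. On each disk $B_b(x_0)\in\mathcal P_\ell$ with $b\ge\alpha$, set $t:=\sqrt{\alpha/b}$ and
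$$\psi(x):=x_0+R_{g(|x-x_0|)}(x-x_0).$$
Here $g$ is smooth, equals $\delta(x_0)\in(-\pi,\pi]$ on $[0,(1-t/2)b]$, vanishes near $b$, and satisfies $|g^{(n)}|\le C(tb)^{-n}$ for $n=1,2$. Elsewhere, let $\psi:=\mathrm{Id}$. Only finitely many disks are modified, so $\varphi:=\varphi_0\circ\psi$ is an admissible $C^2$ map with $\det\nabla\varphi=1$.

The transition layer of a modified disk has area at most $\pi tb^2$. In the layer, $|\nabla\psi|\le C/t$ and $|\nabla^2\psi|\le C/(t^2b)$. Since $|\nabla^2\varphi|\le C(|\nabla\psi|^2+|\nabla^2\psi|)$, the disk contributes at most $Cb/t$ to $\mathrm{TV}(\nabla\varphi)$. On the inner disk, (1) gives $|\theta(\nabla\varphi)-\gamma|\le Cb$. On the whole disk, $|\varphi-\varphi_0|\le Cb$. By (8), the energy of the disk is at most
$$C\big(b^3+tb^2+\alpha b/t\big)\le C\big(b^3+\sqrt\alpha\,b^{3/2}\big).$$

Where $\varphi=\varphi_0$, the energy density is bounded. In particular, a disk with $b<\alpha$ has energy at most $Cb^2\le C\sqrt\alpha\,b^{3/2}$. Summing with (5), we arrive at $E(\varphi)\le C(\ell+\sqrt{\alpha/\ell})\le C\alpha^{1/3}$. ∎

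### 4.2 Vortices

For small offsets, we move the shear layer close to the center of the disk. The parameter $k$ below controls the inflation of the core.

**Lemma 4.1.** *Let $0<\delta\le1/64$, $1\le k\le\delta^{-1/6}$ and $0<t\le1$. There is an orientation-preserving bi-Lipschitz map $\psi$ of $\mathbb R^2$, equal to the identity outside $B_1=B_1(0)$, such that*
$$\int_{B_1}|\psi-\mathrm{Id}|\le C\delta,\qquad\int_{B_1}|\theta(\nabla\psi)-\delta|\le\frac{Ct\delta}{k^2},\qquad\int_{B_1}f(\det\nabla\psi)\le Ck^2\delta,$$
$$\mathrm{TV}(\nabla\psi)\le Ck\sqrt\delta\,(t^{-1}+\log k).$$
*For $k=1$, the map preserves area.*

*Proof.* Let $\sigma:=\sin\delta$, $r_0:=2\sqrt\sigma/k$ and $r_1:=2k\sqrt\sigma$. Then $r_0\le r_1$, $r_0r_1=4\sigma$ and $2r_1\le4\delta^{1/3}\le1$. With $J_0:=3r_1^2/(4r_1^2-r_0^2)\in[3/4,1]$, define
$$\varrho(r):=\begin{cases}k^2r,&0\le r\le r_0,\\ \big(r_1^2+J_0(r^2-r_0^2)\big)^{1/2},&r_0\le r\le2r_1,\\ r,&2r_1\le r\le1,\end{cases}$$
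$$g(r):=\begin{cases}\delta,&0\le r\le(1-t/2)r_0,\\ \delta-\arcsin\dfrac{\sigma}{r\varrho(r)},&r_0\le r\le1.\end{cases}$$
On the layer $(1-t/2)r_0\le r\le r_0$, interpolate $g$ affinely. The argument of the arcsine is at most $1/4$. Both functions are continuous, and $g(1)=0$. Let $\psi$ be the map with profile $q=\varrho\,\mathrm e^{\mathrm ig}$.

For $r_0<r<1$, we have
$$\mathrm e^{-\mathrm i\delta}rq=\sqrt{r^2\varrho^2-\sigma^2}-\mathrm i\sigma,$$
whose derivative is real and positive. By (12), $\theta(\nabla\psi)=\delta$ on $B_1$ outside the layer. The layer has area at most $\pi tr_0^2$, which proves the second estimate.

The determinant equals $k^4$, $J_0$ and $1$ on the three pieces of $\varrho$. Hence $\int f(\det\nabla\psi)\le Cr_1^2$. For $k=1$, all three values are one.

Let $p:=q-r$ be the profile of $\psi-\mathrm{Id}$. On both pieces of $(r_0,1)$, we have $\varrho\ge r$ and, for $n=1,2$,
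$$|\varrho^{(n)}|\le\varrho/r^n,\qquad|g^{(n)}|\le C\sigma/(r^{n+1}\varrho).$$
Moreover, $|g|\le C\delta/r^2$ for $r\ge2r_1$. For $n=0,1,2$, it follows that
$$|p^{(n)}|\le C\begin{cases}r_1(tr_0)^{-n}&\text{in the layer},\\ r_1r^{-n}&\text{for }r_0<r<2r_1,\\ \delta r^{-n-1}&\text{for }2r_1<r<1.\end{cases}$$
Since $\psi$ maps $B_{2r_1}$ onto itself, we get $\int|\psi-\mathrm{Id}|\le C(r_1^3+\delta)\le C\delta$.

Finally, $\psi$ is linear on the disk enclosed by the layer. On the other three regions,
$$|\nabla^2\psi|\le C\big(|p''|+|p'|/r+|p|/r^2\big).$$
They contribute at most $Cr_1/t$, $Cr_1\log(2k^2)$ and $C\delta/r_1\le Cr_1$ to the total variation. Each of the four interfaces contributes $2\pi r$ times the modulus of the jump of $p'$, which is at most $Cr_1/t$. ∎

*Proof of the upper bound in Theorem 3.2.* The identity gives $\mathcal E\le C\delta$. Together with Theorem 3.4 i), this settles the case $\delta>1/64$, where the claimed order is $\min\{1,\alpha^{1/3}\}$. It also settles the case $a\ge1$. So let $\delta\le1/64$ and $a<1$.

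We insert rescaled copies of the map from Lemma 4.1 into finitely many disks of $\mathcal P_\ell$ and keep the identity elsewhere. The resulting map is admissible. On a disk of radius $b$, we take $t:=\sqrt{ak^3/b}$, and we will choose $k$ such that $t\le1$ and $\log k\le1/t$. By (8), the energy of the disk is then at most
$$C\delta\Big(b^3+\frac{tb^2}{k^2}+\frac{akb}{t}+\beta k^2b^2\Big)\le C\delta\Big(b^3+\sqrt{a/k}\;b^{3/2}+\beta k^2b^2\Big),\tag{13}$$
where the last term is absent for $k=1$. On the unmodified set, the energy density is at most $C\delta$.

*The bound $\delta a^{1/3}$.* Take $\ell:=a^{1/3}$, and modify the disks with $b\ge a$ using $k=1$. The other disks satisfy $b^2\le\sqrt a\,b^{3/2}$. Hence (5) gives $\mathcal E\le C\delta(\ell+\sqrt{a/\ell})\le C\delta a^{1/3}$.

*The bound $\delta s_*$.* We may assume $s_*<a^{1/3}$. Set $\ell:=s_*$ and $k_*:=a/s_*^3\in(1,\delta^{-1/6}]$. Modify the disks with $b\ge a\Lambda^2$ using
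$$k:=\min\big\{k_*,\,(b/(a\Lambda^2))^{1/3}\big\}.$$
Then $t\le1/\Lambda\le1$ and $\log k\le\Lambda\le1/t$. Moreover,
$$\sqrt{a/k}\;b^{3/2}\le\sqrt{a/k_*}\;b^{3/2}+(a^2\Lambda)^{1/3}b^{4/3}.$$
By (5) and (13), the modified disks and the boundary strip contribute at most
$$C\delta\Big(\ell+\sqrt{a/(k_*\ell)}+(a^2\Lambda)^{1/3}\ell^{-2/3}+\beta k_*^2\Big)\le C\delta s_*,$$
because $a^2\Lambda\le s_*^5$ and $\beta a^2\le s_*^7$. For the unmodified disks, we use (5) with $p=1.32$ and $\ell\ge a^{2/5}$. Their total area is at most
$$C(a\Lambda^2/\ell)^{0.68}\le Ca^{0.408}\Lambda^{1.36}\le Ca^{2/5}\le Cs_*.$$
This completes the proof. ∎

## 5 Lower Bounds

The lower bounds rest on the following local estimate, which is proved in Appendix A. It assigns to an arbitrary map a number $k$ that obeys the same restrictions as the parameter in Lemma 4.1.

**Proposition 5.1.** *For every $K\ge1$, there are $\varepsilon\in(0,1)$ and $C_*\ge3$ with the following property. Let $A\in\mathbb R^{2\times2}$ with $|A|\le K$, and let $0<\tau\le\min\{1,\operatorname{dist}(A,\mathcal K)\}$. Let $\psi\in\mathrm{BV}^2(Q_4,\mathbb R^2)$ with $\det\nabla\psi>0$ a.e., and let $h,m>0$ satisfy*
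$$\int_{Q_4}|\psi-Ax|\le\varepsilon\tau,\qquad\int_{Q_4}|\theta(\nabla\psi)|\le h\le\varepsilon\tau,\qquad\mathrm{TV}(\nabla\psi)\le m.$$
*If $k:=\varepsilon\tau^{3/2}/(mh)\ge C_*$, then*

i) $k\le C_*\tau^{-1/6}$,

ii) $k\log k\le C_*m/\sqrt\tau$,

iii) $k^2\le C_*\tau^{-1}\int_{Q_4}f(\det\nabla\psi)$, *provided that $|A-\mathbf 1|\le K\tau$.*

In particular, the assumptions always imply $mh\ge c\tau^{5/3}$. If $\psi$ preserves area and $|A-\mathbf 1|\le K\tau$, they imply $mh\ge c\tau^{3/2}$.

*Proof of the lower bound in Theorem 3.2.* The minimum in (10) equals one for $a\ge1$, and $\mathcal E$ is nondecreasing in $\alpha$. So we may assume $a\le1$. Let $\varphi$ be admissible with $E(\varphi)\le s\delta$, where $s>0$. We have to show that $s\ge c\min\{1,a^{1/3},s_*\}$, and we may assume that $s$ is smaller than a fixed constant.

Set $\ell:=C_1s$ with a large constant $C_1$. The disk $B$ contains at least $c\ell^{-2}$ disjoint squares $x_0+\ell Q_4$. One of them carries energy at most $C\ell^2s\delta$. On this square, rescale by
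$$\psi(x):=\ell^{-1}R_{-\delta}\big(\varphi(x_0+\ell x)-x_0\big).$$
By (11), we can take $A:=R_{-\delta}$, $\tau:=\delta/\pi$ and $K:=5$. Then also $|A-\mathbf 1|\le K\tau$. From (1) and (9), we get
$$\int_{Q_4}|\psi-Ax|\le\frac{C\delta}{C_1},\qquad\int_{Q_4}|\theta(\nabla\psi)|\le Cs\delta=:h,$$
$$\mathrm{TV}(\nabla\psi)\le\frac{C\ell s\delta}{\alpha}=:m,\qquad\beta\int_{Q_4}f(\det\nabla\psi)\le Cs\delta.$$
Choosing first $C_1$ large and then $s$ small, we can apply Proposition 5.1. Here $k\simeq a/s^3$ and $m/\sqrt\tau\simeq s^2/a$.

If $k<C_*$, then $s\ge ca^{1/3}$ and we are done. Otherwise, iii) forces $\beta<\infty$, and the three conclusions read
$$s^3\ge ca\,\delta^{1/6},\qquad s^5\ge ca^2\log k,\qquad s^7\ge ca^2\beta.$$
If $s\le a^{3/8}$, then $k\ge\max\{3,ca^{-1/8}\}$, so $\log k\ge c\Lambda$. If $s>a^{3/8}$, then $s\ge ca^{2/5}\Lambda^{1/5}$ holds directly. In both cases, $s\ge cs_*$. ∎

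*Proof of Theorem 3.4 ii).* The matrix $A(x):=R_{-\gamma(x)}\nabla\varphi_0(x)$ has determinant one and polar angle $-\delta(x)$. Hence there is a disk $B'\subset\Omega$ around $x_*$ on which $\varphi_0\in B$, $|A|\le K$ and $\operatorname{dist}(A,\mathcal K)\ge\tau$, for some fixed $K\ge1$ and $\tau\in(0,1]$.

Let $E(\varphi)\le s$, where we may again assume that $s>0$ is small. Set $\ell:=C_1s$, and choose a square $x_0+\ell Q_4\subset B'$ with energy at most $C\ell^2s$. Define
$$\psi(x):=\ell^{-1}R_{-\gamma(x_0)}\big(\varphi(x_0+\ell x)-\varphi_0(x_0)\big).$$
Since $\gamma$ and $\nabla\varphi_0$ are Lipschitz on $B'$, condition (9) gives
$$\int_{Q_4}|\psi-A(x_0)x|\le C\Big(\frac s\ell+\ell\Big),\qquad\int_{Q_4}|\theta(\nabla\psi)|\le C(s+\ell),\qquad\mathrm{TV}(\nabla\psi)\le\frac{C\ell s}\alpha.$$
For large $C_1$ and small $s$, Proposition 5.1 applies with $k\simeq\alpha/s^3$. It yields $k\le C_*\tau^{-1/6}$, that is, $s\ge c\alpha^{1/3}$. ∎

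## 6 Conclusions

For nondegenerate Lipschitz images that differ by a constant in-plane offset, we determined the minimal energy of the $\mathrm{TV}^2$-model up to constants. Once $\alpha\ll\sqrt\delta$, it is cheaper to hide the offset by a deformation than to accept it, even under exact incompressibility. For fixed $\beta>0$, uniformly bounded strains therefore require $\alpha\ge c\sqrt\delta$.

We have not shown that this condition is sufficient, nor that minimizers resemble the Apollonian construction. Images that are constant on grains violate (9) and may obey a different law. The TGV-models of [10] are not covered either.

## A Proof of Proposition 5.1

In this appendix, $c$ and $C$ depend only on $K$. We take $\varepsilon$ small and $k$ large in terms of $K$. At the end, $C_*$ is chosen larger than all thresholds and constants that occur. Write $u:=\psi-Ax$, $F:=\nabla\psi$ and $\theta:=\theta(F)$.

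**Step 1: The set of large gradients.** By (2),
$$\tau\le|\nabla u|+|\theta||F|\le(1+\pi)|\nabla u|+K|\theta|\quad\text{a.e.}$$
Integrating and using (3), we get $\tau\le C(\varepsilon\tau+m)$, and thus $\tau\le Cm$. Consequently, the right-hand sides of (3) and (4) are at most $Cm$. Set
$$T:=\frac{\varepsilon\tau}h\ge1,\qquad P:=\frac mT=\frac{\sqrt\tau}k,\qquad\chi:=\min\big\{1,(|\nabla u|/T-1)_+\big\}.$$
The function $\chi$ is a $1/T$-Lipschitz function of $\nabla u$. It vanishes where $|\nabla u|\le T$, and $|F|\le(K+2)T$ wherever $\chi<1$. With Chebyshev's inequality and (3), we obtain
$$\mathrm{TV}(\chi)\le P,\qquad\int_{Q_4}\chi\le CP^2,\qquad\int_{Q_4}(1-\chi)|\theta||F|\le C\varepsilon\tau.\tag{14}$$

**Step 2: A uniform bound.** We claim that
$$\|u\|_{L^\infty(Q_3)}\le C\tau^{1/3}.\tag{15}$$
Estimates of this form are known for monotone operators, see [11, Lem. 4.1] and [8, Lem. 2.9]. Our map is only nearly monotone, and only along most lines. Lemma 2.1 ii) compensates for this.

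Fix $x_0\in Q_3$, and set $r:=\tau^{1/3}/5$ and $w:=\psi-Ax_0$. Move $x_0$ to the origin. Then rotate the coordinates in the domain and the target by the same angle, so that $w_1(0)=w_2(0)=|u(x_0)|/\sqrt2$. This preserves $\theta$, $|F|$ and $\det F$. The new square $Q_{3r}$ lies in the original $Q_4$, and $\int_{Q_{3r}}|w|\le Cr^3$.

By Fubini's theorem, (4) and Chebyshev's inequality, there is a horizontal section $L$ of $Q_{3r}$ at a height $y\in(r,2r)$ on which $w$ is absolutely continuous and
$$\int_L|w|\le Cr^2,\qquad\int_L|\theta|\le\frac{Ch}r,\qquad\|F\|_{L^\infty(L)}\le K+\frac{Cm}r.$$
Since $h\le\tau$ and $mh\le\tau$, it follows that $\int_L|\theta||F|\le Cr$. By (2), we have $\partial_1w_1\ge-|\theta||F|$. For $|x_1|\le2r$, this gives
$$w_1(x_1,y)\le\frac1r\int_{2r}^{3r}w_1(t,y)\,\mathrm dt+\int_L|\theta||F|\le Cr.$$
The same argument applies at a height in $(-2r,-r)$, and to $w_2$ on two vertical sections. The four sections bound a rectangle around the origin. Lemma 2.1 ii) yields $|u(x_0)|\le Cr$, which proves (15).

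**Step 3: Concentration and proof of i).** For $x\in Q_2$, let
$$\omega(x):=\sup_{|y-x|\le P}|u(y)-u(x)|.$$
By (15), $\omega\le C\tau^{1/3}$. Let $\zeta$ be any Lipschitz function with
$$0\le\zeta\le1,\qquad|\nabla\zeta|\le9,\qquad\zeta=1\text{ on }Q_1,\qquad\zeta=0\text{ outside }Q_2.\tag{16}$$
A mollification $\bar u$ of $u$ at scale $P$ satisfies $|u-\bar u|\le\omega$ and $|\nabla\bar u|\le C\omega/P$ on $Q_2$. Since $u-\bar u$ is continuous, we may integrate by parts against $\zeta\chi\in\mathrm{BV}$:
$$\int\zeta\chi\nabla u=\int\zeta\chi\nabla\bar u-\int\zeta\,(u-\bar u)\otimes\mathrm dD\chi-\int\chi\,(u-\bar u)\otimes\nabla\zeta.$$
Hence (14) implies
$$\Big|\int\zeta\chi\nabla u\Big|\le CP\sup(\zeta\omega)+CP^2.\tag{17}$$

Next, consider the identity
$$A\int\zeta(1-\chi)=\int\zeta(1-\chi)F+\int u\otimes\nabla\zeta+\int\zeta\chi\nabla u.$$
For large $k$, we have $\int\zeta(1-\chi)\ge1$. So the left-hand side has distance at least $\tau$ from $\mathcal K$. As $\mathcal K$ is a convex cone, (2) and (14) show that the first integral on the right has distance at most $C\varepsilon\tau$ from $\mathcal K$. Therefore
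$$\tau\le C\varepsilon\tau+CP\sup(\zeta\omega)+C\tau/k^2.$$
For small $\varepsilon$ and large $k$, we conclude that
$$\sup(\zeta\omega)\ge ck\sqrt\tau.\tag{18}$$
Together with $\omega\le C\tau^{1/3}$, this proves i).

**Step 4: Proof of ii).** Let $x\in Q_2$. For almost every $r\in(P,\sqrt\tau)$, Lemma 2.1 i) gives
$$\omega(x)\le KP+\operatorname{diam}\psi(\partial B_r(x))\le Cr+\int_{\partial B_r(x)}|\nabla u|.$$
Divide by $r$ and integrate over $(P,\sqrt\tau)$. By (3), we get $\omega(x)\log k\le C(\sqrt\tau+m)$. With (18), this becomes $k\log k\le C+Cm/\sqrt\tau$, which proves ii) for large $k$.

**Step 5: Proof of iii).** Let $J:=\det F$ and $j:=\int_{Q_4}f(J)$. If $j>\tau^{2/3}$, then iii) follows from i). Otherwise, set $r:=\sqrt{\tau+j}$. Then $P\le r/k$. Moreover, i) gives $\tau\le Ck^{-6}$, so $r\le1/2$ for large $k$. We will construct $\zeta$ as in (16) with
$$\sup(\zeta\omega)\le Cr.\tag{19}$$
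By (18), this implies $k^2\tau\le C(\tau+j)$, and hence iii) for large $k$.

*The cutoff.* For $i=1,2$, let $X_i$ be the set of those $t\in(-4,4)$ for which the essential supremum of $|\nabla u|$ on $Q_4\cap\{x_i=t\}$ exceeds $T$. By (4), $|X_i|\le CP\le r/2$. Moreover, $\chi=0$ a.e. outside $X_1\times X_2$.

Choose $2$-Lipschitz functions $\eta_i\colon\mathbb R\to[0,1]$ that equal one on $[-1,1]$, vanish outside $(-2,2)$, and satisfy $\eta_i'=0$ a.e. on $X_i$. Set $\eta(x):=\eta_1(x_1)\eta_2(x_2)$ and $\zeta:=\eta^3$. Then (16) holds, and
$$|\nabla\zeta|\le9\eta^2(1-\chi)\quad\text{a.e.}\tag{20}$$
With $H:=(|F|-4)_+$, define
$$N:=\int\zeta(1-\chi)H<\infty.$$
We bound $N$ and $\sup(\zeta\omega)$ in terms of each other.

*A pointwise inequality.* Let $v:=\psi-\mathrm{Id}$, so that $\det\nabla v=J+1-\operatorname{tr}F$. From $|A-\mathbf 1|\le K\tau$ and (15), we get
$$\int_{Q_4}|v|\le C\tau,\qquad|v|^3\le C\tau\ \text{ on }Q_3.\tag{21}$$
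Let $\lambda_1,\lambda_2$ be the singular values of $F$, and set
$$W:=(\sqrt{\lambda_1}-\sqrt{\lambda_2})^2+(\sqrt J-1)^2=\lambda_1+\lambda_2-1-J+2(\sqrt J-1)^2.$$
The number $J^{1/4}$ lies between $\sqrt{\lambda_1}$ and $\sqrt{\lambda_2}$, and $|J^{1/4}-1|\le|\sqrt J-1|$. Thus $(\sqrt{\lambda_i}-1)^2\le2W$. This gives $\lambda_i\le2+4W$ and $H\le8W$. Since $(\sqrt J-1)^2\le f(J)$, estimate (2) yields
$$H/8\le-\det\nabla v+2f(J)+\sqrt2\,|\theta||F|.$$
Multiplying by $\zeta(1-\chi)$, integrating and using (14), we obtain
$$\frac N8\le-\int\zeta\det\nabla v+\int\zeta\chi\det\nabla v+Cr^2.\tag{22}$$

*The two determinant terms.* Since $J\le f(J)+2$, we have $\det\nabla v\le f(J)+C-\operatorname{tr}\nabla u$. By (14) and (17), the second integral in (22) is at most $Cr^2+CP\sup(\zeta\omega)$.

For the first integral, we use the divergence structure of the determinant, which is valid since $v\in W^{1,2}$. By (20) and Young's inequality,
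$$\begin{aligned}-\int\zeta\det\nabla v&=\int v_1(\partial_1\zeta\,\partial_2v_2-\partial_2\zeta\,\partial_1v_2)\le C\int(1-\chi)\eta^2|v|(6+H)\\&\le C\int_{Q_2}|v|+\frac N{16}+C\int_{Q_2}(1-\chi)|v|^3H.\end{aligned}$$
Let $\xi\in C_c^1(Q_3)$ be a fixed nonnegative cutoff with $\xi=1$ on $Q_2$. By (2), (14) and (15),
$$\int_{Q_2}(1-\chi)|F|\le\int\xi(1-\chi)\operatorname{div}\psi+C\le C\|\psi\|_{L^\infty(Q_3)}\mathrm{TV}\big(\xi(1-\chi)\big)+C\le C.$$
With (21), it follows that $-\int\zeta\det\nabla v\le C\tau+N/16$. Hence (22) becomes
$$N\le Cr^2+CP\sup(\zeta\omega).\tag{23}$$

*The oscillation.* Let $x\in Q_2$. Since $|X_i|\le r/2$, Fubini's theorem provides a rectangle $U$ with $x+Q_r\subset U\subset x+Q_{2r}$ and the following properties. Its sides lie on lines $\{x_i=t\}$ with $t\notin X_i$, the map $\psi$ is absolutely continuous on them, and
$$\int_{\partial U}|F|\le\frac Cr\int_{x+Q_{2r}}(1-\chi)|F|.$$
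By Lemma 2.1 i),
$$\omega(x)\le Cr+\frac Cr\int_{x+Q_{2r}}(1-\chi)H.$$
If $\eta(x)\ge16r$, then $\eta\ge\eta(x)/2$ on $x+Q_{2r}$, so $\zeta(x)\omega(x)\le C(r+N/r)$. If $\eta(x)<16r$, then $\zeta(x)\omega(x)\le Cr$, because $\omega\le C$. Therefore
$$\sup(\zeta\omega)\le C(r+N/r).$$
Inserting (23) and using $P\le r/k$, we get
$$\sup(\zeta\omega)\le Cr+\frac Ck\sup(\zeta\omega).$$
For large $k$, this is (19). ∎
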